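\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SL}{\mathrm{SL}}
\newcommand{\MS}{\mathrm{MS}}
\newcommand{\MST}{\mathrm{MST}}
\newcommand{\MCT}{\mathrm{MCT}}

\title{A Short Proof of the Uniqueness Theorems for Q-Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bosagh Zadeh and Carlsson characterized Single-Linkage by the Maximum Spanning
Tree, and Max-Sum by the Gomory-Hu tree. We prove both uniqueness statements,
for every number of clusters, by one argument of a few lines. It evaluates the
clustering function on a similarity function with just two values, and uses one
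inequality that the two trees share. We also settle when the characterized
function exists. For the spanning tree it always does. For the Gomory-Hu tree,
with $k$ clusters on $n$ points, it does exactly when $k\in\{1,2,n\}$, so the
existence claim in the original Max-Sum theorem is false for every other $k$.
\end{abstract}

\noindent\textbf{Keywords:} clustering axioms, Single-Linkage, Max-Sum,
Gomory-Hu tree

\section{Introduction}

A clustering method turns pairwise similarities into groups, and different
methods can group the same data very differently. One way to understand a
method is to find a short list of requirements that it alone meets.
\citet[Theorems 6 and 7]{bzc} give such lists for two members of the
Q-Clustering family, which originates with \citet{qclustering}. Their main
result states that, among functions obeying three axioms in the style of
\citet{kleinberg}, Single-Linkage is the only one determined by the minimum
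$k$-cut of the Maximum Spanning Tree, and Max-Sum is the only one determined by
the minimum $k$-cut of the Minimum Cut Tree.

The original proofs treat the two trees separately. Each passes through five
similarity functions, which are rescaled, matched to the input inside the
clusters, shrunk between the clusters, and reordered with an edge-swapping
lemma. Each then appeals to the algorithm that builds the tree.

Our observation is that nothing has to be matched to the input. The tree
property lets us replace the input by \emph{any} similarity function whose tree
has the same minimum $k$-cut, so we take one that is a large constant inside
the clusters and a small constant between them. This removes the rescaling, the
swapping lemma and both algorithms, and one proof serves both trees. The whole
uniqueness argument consists of the elementary facts \eqref{gap} and
\eqref{sandwich}, Lemma~\ref{block} and Theorem~\ref{main}.

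A characterization also asserts that the named function obeys the axioms. We
verify this for Single-Linkage, and for Max-Sum when $k\in\{1,2,n\}$. In the
remaining cases it cannot be proved, because it is false
(Theorem~\ref{none}). Thus we prove every part of the two original theorems
that is true, and refute the rest.

\subsection{Previous Work}

The axioms come from \citet{kleinberg}. So does the main device of our proof. In
proving his Theorem 3.1, Kleinberg notes that a Consistent function which
outputs a partitioning once must output it on every input that separates its
clusters strongly enough. This phenomenon appears as a property, threshold
richness, in \citet{abl}, and \citet{kuroda} prove a version of it for
hierarchical methods.

The closest work is \citet{bzc}, whose proofs are the only ones we know for
these theorems. We keep their plan of starting from a witness of Richness,
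separating its clusters, and finishing with the tree property. The idea of
making all outer edges together lighter than one inner edge is also theirs.
Their chain of transformations and their swapping lemma descend from
\citet{bzbd}, who characterize Single-Linkage under different hypotheses. What
we add is the removal of that chain, the common treatment of the two trees, and
the counterexample.

Finally, Minimum Cut Trees are due to \citet{gomoryhu}, and the link between
spanning trees and Single-Linkage to \citet{gowerross}. The facts about trees
recorded below are standard.

\subsection{Formal Preliminaries}\label{formal}

Fix $S=\{1,\dots,n\}$ with $n\ge2$, and an integer $1\le k\le n$. A
\emph{similarity function} $s$ gives a positive weight $s(x,y)$ to each edge
$xy$ of the complete graph on $S$. A \emph{$k$-partitioning} divides $S$ into
$k$ non-empty \emph{clusters}, and a \emph{partitioning function} $F$ assigns a
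$k$-partitioning $F(s)$ to each $s$. All axioms and properties concern one value
of $k$ at a time, so we leave $k$ out of the notation.

An edge is \emph{inner} for a partitioning $\Gamma$ if its ends share a cluster,
and \emph{outer} otherwise. The \emph{value} $c_s(\Gamma)$ is the total weight
of the outer edges. A \emph{cut} is a $2$-partitioning, and $\lambda_s(x,y)$ is
the least value of a cut separating $x$ from $y$.

The \emph{minimum $k$-cut} of a weighted tree on $S$ is the $k$-partitioning
left by deleting its $k-1$ lightest edges. Let $\beta(x,y)$ be the least weight
on the tree path from $x$ to $y$. For any $k$-partitioning $\Gamma$ and any
number $\theta$,
\begin{equation}\label{gap}
\left.
\begin{array}{l}
\beta(x,y)\ge\theta \text{ for all inner } xy\\
\beta(x,y)<\theta \text{ for all outer } xy
\end{array}\right\}
\ \Longrightarrow\ \Gamma\text{ is the minimum $k$-cut of the tree.}
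\end{equation}
Indeed, deleting the tree edges lighter than $\theta$ leaves exactly the $k$
clusters of $\Gamma$, so these edges number $k-1$ and are the lightest.

\subsubsection{Minimum Cut Tree}

A Minimum Cut Tree $\MCT(s)$ is a weighted tree on $S$ in which, for all
$x\ne y$, we have $\beta(x,y)=\lambda_s(x,y)$, and deleting a lightest edge of
the path from $x$ to $y$ leaves a cut of that value. \citet{gomoryhu} proved
that such a tree always exists. The edge $xy$ crosses every cut separating its
ends, so
\begin{equation}\label{sandwich}
s(x,y)\ \le\ \beta(x,y)\ \le\ \lambda_s(x,y).
\end{equation}

\subsubsection{Maximum Spanning Tree}

A Maximum Spanning Tree $\MST(s)$ is a tree on $S$, weighted by $s$, of greatest
total weight. It too satisfies \eqref{sandwich}. The first inequality holds
because otherwise exchanging a lightest edge of the path for $xy$ would give a
heavier tree. The second holds because every cut separating $x$ from $y$ is
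crossed by an edge of the path.

\subsubsection{Single-Linkage}

The Single-Linkage partitioning $\SL(s)$ is the minimum $k$-cut of $\MST(s)$.
This is the tree form of the familiar procedure that keeps merging the two most
similar clusters \citep{gowerross}.

\subsubsection{Max-Sum}\label{maxsum}

The Max-Sum partitioning $\MS(s)$ is the minimum $k$-cut of $\MCT(s)$. This is
the function used in Section 2.2 of \citet{bzc} and in their uniqueness proof.
Their preliminaries describe two others: the exact maximizer of the total inner
weight, which is the minimizer of $c_s$, and the greedy procedure that
repeatedly removes a minimum cut. All three agree for $k\in\{1,n\}$, where there
is only one $k$-partitioning. They also agree for $k=2$, because the lightest
edge of $\MCT(s)$ has weight $\min_{x\ne y}\lambda_s(x,y)$ and so gives a cut of
least value. For other $k$, Theorem~\ref{none} applies whichever function is
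meant.

\subsubsection{Ties}\label{ties}

Theorems~\ref{main} and~\ref{none} hold for every rule that chooses the trees
and their lightest edges. To verify the axioms we need a definite rule. List the
edges $e_1,e_2,\dots$ lexicographically and put $s_\delta(e_i)=s(e_i)+\delta^i$.
For all small $\delta>0$, total $s_\delta$-weight puts the sets of edges in one
and the same strict order: sets are compared by $s$-weight, and a tie goes to
the set containing the first edge on which they differ. We compare edges,
spanning trees and cuts in this order.

\section{Uniqueness Results}

\subsection{Axioms}

Call $s'$ a \emph{$\Gamma$-transformation} of $s$ if $s'\ge s$ on the inner
edges of $\Gamma$ and $s'\le s$ on its outer edges. The three axioms say that
units do not matter, that every answer is possible, and that strengthening the
evidence for an answer preserves it.

\begin{quote}
\textsc{Scale-Invariance.} \textit{$F(\alpha s)=F(s)$ for all $s$ and all
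$\alpha>0$.}

\textsc{$k$-Richness.} \textit{Every $k$-partitioning equals $F(s)$ for some
$s$.}

\textsc{Consistency.} \textit{$F(s')=F(s)$ whenever $s'$ is an
$F(s)$-transformation of $s$.}
\end{quote}

\begin{definition}
A partitioning function obeying all three axioms is called a clustering
function.
\end{definition}

\begin{theorem}\label{exist}
Single-Linkage is a clustering function for every $k$. Max-Sum is a clustering
function for $k\in\{1,2,n\}$.
\end{theorem}

We check this in Section~\ref{unique}, after the uniqueness proof, which does
not depend on it.

\subsection{Properties}

Let $T$ stand for either $\MST$ or $\MCT$. The two properties of \citet{bzc}
have a common form.

\begin{quote}
\textsc{$T$-Consistency.} \textit{$F(s)=F(s')$ whenever the minimum $k$-cuts of
$T(s)$ and $T(s')$ coincide.}
\end{quote}

By definition, Single-Linkage is MST-Consistent and Max-Sum is MCT-Consistent.
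Here $k$-cuts are compared as partitionings, as they are in the original proofs.
One could weaken the property by asking that the deleted edges and their weights
agree as well. Appendix~\ref{strict} shows that the results survive this
reading; nothing else relies on that appendix.

\subsection{Uniqueness Theorems}\label{unique}

We first note that both trees recover well separated clusters.

\begin{lemma}\label{block}
Let $u$ equal $M$ on the inner edges of a $k$-partitioning $\Gamma$ and $m$ on
its outer edges, where $M>n^2m>0$. Then $\Gamma$ is the minimum $k$-cut of
$T(u)$.
\end{lemma}

\begin{proof}
Use \eqref{sandwich}. If $xy$ is inner, then $\beta(x,y)\ge M$. If $xy$ is
outer, then separating the cluster of $x$ from the rest cuts only outer edges,
so $\beta(x,y)\le\lambda_u(x,y)\le n^2m<M$. Now apply \eqref{gap} with
$\theta=M$.
\end{proof}

\begin{theorem}\label{main}
Let $F$ be $k$-Rich and Consistent. If $F$ is MCT-Consistent, then $F=\MS$. If
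$F$ is MST-Consistent, then $F=\SL$.
\end{theorem}

\begin{proof}
Suppose $F$ is $T$-Consistent. Given $s$, let $\Gamma$ be the minimum $k$-cut of
$T(s)$. By $k$-Richness, $\Gamma=F(t)$ for some $t$. Take $u$ as in
Lemma~\ref{block}, with $m=\min t$ and $M>n^2\max t$. The lemma and
$T$-Consistency give $F(s)=F(u)$. Since $u$ is a $\Gamma$-transformation of $t$,
Consistency gives $F(u)=\Gamma$.
\end{proof}

This finishes uniqueness, for both trees and all $k$. We turn to existence.

\begin{proof}[Proof of Theorem~\ref{exist}]
The cases $k\in\{1,n\}$ are trivial, so let $1<k<n$. Scaling changes no
comparison, which gives Scale-Invariance, and Lemma~\ref{block} gives
$k$-Richness. For Consistency, let $\Gamma$ be the output on $s$ and let $s'$ be
a $\Gamma$-transformation of $s$. Passing to $s_\delta$ and $s'_\delta$ for one
small $\delta$ preserves this relation and both outputs, so we may assume that
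there are no ties.

\textit{Single-Linkage.} Let $\theta$ be the least weight of the edges of
$\MST(s)$ that are kept. These edges connect each cluster of $\Gamma$ and have
$s'$-weight at least $\theta$. By \eqref{sandwich}, the ends of each are joined
in $\MST(s')$ by edges of weight at least $\theta$, and hence so are any two
points of one cluster. Every outer edge has $s'\le s<\theta$, by
\eqref{sandwich} for $\MST(s)$, and every path between different clusters
contains an outer edge. So \eqref{gap} gives $\SL(s')=\Gamma$.

\textit{Max-Sum with $k=2$.} By Section~\ref{maxsum}, $\Gamma$ minimizes $c_s$.
The difference $s'-s$ is at most zero on the outer edges of $\Gamma$ and at
least zero elsewhere, so $\Gamma$ also minimizes $c_{s'}-c_s$. It therefore
minimizes their sum $c_{s'}$, and $\MS(s')=\Gamma$.
\end{proof}

Theorems~\ref{exist} and~\ref{main} together give the characterizations.

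\begin{corollary}\label{char}
For every $k$, a partitioning function is an MST-Consistent clustering function
if and only if it is Single-Linkage. For $k\in\{1,2,n\}$, it is an
MCT-Consistent clustering function if and only if it is Max-Sum.
\end{corollary}

The restriction on $k$ in the second statement is unavoidable.

\begin{theorem}\label{none}
For $3\le k<n$ there is no MCT-Consistent clustering function.
\end{theorem}

\begin{proof}
By Theorem~\ref{main}, it suffices to show that $\MS$ is not Consistent. Choose
a set $A$ of $n-k$ points, a point $a\in A$, and three points $b,c,d$ outside
$A$. Let $s$ equal $6$ within $A$, let
\[
s(a,c)=3,\qquad s(a,b)=s(a,d)=s(b,c)=s(b,d)=2,
\]
and give all other edges weight $1/n$. The paths $ab$, $acb$ and $adb$ share no
edge, so $\lambda_s(a,b)\ge6$. Hence every cut splitting $A\cup\{b\}$ has value
at least $6$. At each point outside $A\cup\{b\}$, the incident edges weigh less
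than $6$ in total. By \eqref{gap} with $\theta=6$, $\MS(s)$ consists of
$A\cup\{b\}$ and $k-1$ singletons.

Now lower the outer edges $bc$ and $bd$ to $1/n$, obtaining an
$\MS(s)$-transformation $s'$. Every cut splitting $A\cup\{c\}$ has value at
least $3$, while at each other point the incident edges weigh less than $3$ in
total. By \eqref{gap} with $\theta=3$, $\MS(s')$ consists of $A\cup\{c\}$ and
$k-1$ singletons. Thus $\MS(s')\ne\MS(s)$.
\end{proof}

The conflict with Theorems 2 and 6 of \citet{bzc} comes from the several
meanings of Max-Sum. They take Consistency from \citet{bzbd}, whose result
concerns the exact optimizer of the sum objective, whereas they justify
MCT-Consistency for the function that cuts the tree. Table~\ref{summary} records
the corrected picture.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & Consistency & $k$-Richness & Tree property\\ \hline
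Single-Linkage, every $k$ & $\checkmark$ & $\checkmark$ & MST-Consistency\\ \hline
Max-Sum, $k\in\{1,2,n\}$ & $\checkmark$ & $\checkmark$ & MCT-Consistency\\ \hline
Max-Sum, $3\le k<n$ & $\times$ & $\checkmark$ & MCT-Consistency\\ \hline
\end{tabular}
\caption{The two tree-cutting functions. By Theorem~\ref{main}, no other
partitioning function combines both axioms with one of the tree properties.}
\label{summary}
\end{table}

\section{Conclusions \& Future Directions}

Both uniqueness theorems have a single cause. Richness and Consistency fix the
value of a function on well separated inputs, and the tree property carries that
value to all other inputs. The trees enter only through Lemma~\ref{block}.

The argument therefore applies to any rule that recovers well separated
clusters. For instance, the exact minimizer of $c_s$ satisfies
Lemma~\ref{block}, since every $k$-partitioning other than $\Gamma$ cuts an edge
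of weight $M$. It is Consistent for every $k$, by the argument given above for
$k=2$. So it is the only clustering function determined by the minimum $k$-cut
of the complete graph itself, which gives a form of the Max-Sum theorem valid
for all $k$. For the description-length objective, which \citet{bzc} leave open,
the missing ingredient is still a suitable notion of Consistency.

\appendix

\section{Comparing Cuts with Their Edges and Weights}\label{strict}

\citet{bzc} remark that their property involves both the weights and the
structure of the tree. To cover that reading, call the minimum $k$-cuts of two
trees \emph{identical} if they delete the same edges, with the same weights, and
leave the same clusters. Ties are broken as in Section~\ref{ties}.

\begin{proposition}
Let $F$ be a clustering function with $F(s)=F(s')$ whenever $T(s)$ and $T(s')$
have identical minimum $k$-cuts. Then $F(s)$ is the minimum $k$-cut of $T(s)$
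for every $s$. Hence Corollary~\ref{char} and Theorem~\ref{none} hold under this
reading too.
\end{proposition}

\begin{proof}
Let the minimum $k$-cut of $T(s)$ delete the edge set $D$ and leave $\Gamma$. We
will fix outer weights so that, for all large $M$, the function $u$ with these
outer weights and inner weight $M$ has a minimum $k$-cut in $T(u)$ identical to
that of $T(s)$. This suffices. Take $t$ with $F(t)=\Gamma$, scale it until it
exceeds the fixed outer weights, and then take $M\ge\max t$. Now $u$ is a
$\Gamma$-transformation of $t$, so $F(s)=F(u)=\Gamma$.

\textit{Maximum Spanning Tree.} Keep the outer weights of $s$. On either $s$ or
$u$, Kruskal's algorithm connects each cluster of $\Gamma$ before it meets an
outer edge. After that it can accept only outer edges, and it meets them in the
same order on both inputs. So its last $k-1$ edges are those of $D$, with the
same weights.

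\textit{Minimum Cut Tree.} Let $w$ be the weight function of $\MCT(s)$. Fix
$\varepsilon>0$ with $2n^2\varepsilon<\min w$, and let $M>\max w$. Give weight
$\varepsilon$ to the outer edges not in $D$. For $e=xy\in D$, let $X\ni x$ and
$Y\ni y$ be the two sides of $e$ in $\MCT(s)$, and put
$u(e)=w(e)-\varepsilon(|X||Y|-1)$. Every edge other than $e$ between $X$ and $Y$
has weight $\varepsilon$, so the cut $\{X,Y\}$ has value $w(e)$ under $u$. Also,
every edge of $\MCT(s)$ has $u$-weight above $n^2\varepsilon$.

Any other cut separating $x$ from $y$ is crossed by $e$ and by a second edge of
$\MCT(s)$, so its value exceeds $u(e)+n^2\varepsilon>w(e)$. Hence $X$ and $Y$
are the sides of an edge $e'$, of weight $w(e)$, on the path from $x$ to $y$ in
$\MCT(u)$. Suppose that $x$ is not an end of $e'$. Then the path begins with an
edge $xz$ inside $X$, and the side $Z$ of $xz$ containing $x$ lies in $X$. In
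the cut $\{Z,S\setminus Z\}$, move $Y$ to the side of $Z$. The new cut still
separates $x$ from $z$. It saves at least $u(e)>n^2\varepsilon$ and adds only
edges of weight $\varepsilon$, so it is cheaper, contrary to the definition of
$\MCT(u)$. Thus $x$ is an end of $e'$, and by symmetry so is $y$.

So $\MCT(u)$ contains every edge of $D$, with the same weight and the same
sides, and deleting $D$ leaves $\Gamma$. Its other edges are therefore inner,
and have weight at least $M$ by \eqref{sandwich}. Hence $D$ consists of its
$k-1$ lightest edges.
\end{proof}

One cannot go further and require only that $F$ depend on the whole weighted
Maximum Spanning Tree. For $n=3$ and $k=2$, let $F$ join the pair with the
largest of the scores $s(1,2)/2$, $s(1,3)$, $s(2,3)$, with ties going to the
earliest. This is a clustering function. The winning pair is never the lightest
edge, so $F(s)$ can be read from $\MST(s)$. Yet $F$ differs from Single-Linkage
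when the three similarities are $3,2,1$.

\end{document}
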